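\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cS}{\mathcal S}
\newcommand{\spow}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{The Least Adaptive Gain of the Super-Twisting Algorithm under Bounded Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how closely the discontinuous gain $\beta$ of an adaptive super-twisting algorithm (STA) can follow the perturbation magnitude $|\rho|$ when the sliding variable is measured with noise. The perturbation is bounded and has Lipschitz constant $L$, and the noise is an arbitrary signal of amplitude at most $N$. For every causal adaptation law that keeps the state bounded, the worst-case asymptotic excess of $\beta$ over $|\rho|$ is at least $(24NL^2)^{1/3}$. An explicit law attains this value, which is half of what pointwise domination of the perturbation requires. Unknown bounds are then treated, with the excess required after a uniform transient and up to an arbitrarily small additive constant. The number $24$ becomes exactly $96$ if $N$ is unknown, lies between $48$ and $56$ if $L$ is unknown, and has no finite counterpart if both are unknown. Finally, the observer-based law of Xiong, Kamal and Jin is shown to diverge under a fast square-wave noise above an explicit amplitude. For their published parameters, in continuous time, an amplitude of $6\times10^{-12}$ suffices.
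\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The super-twisting algorithm (STA) rejects a perturbation exactly, with a continuous control signal, when its gains are large enough \cite{Levant93,Levant98}. Gains larger than necessary increase chattering, and many adaptation laws have therefore been developed. They are based on Lyapunov functions \cite{Shtessel12}, on a low-pass approximation of the equivalent control \cite{Utkin13,Edwards16}, or on barrier functions \cite{Obeid20}.

Xiong, Kamal and Jin \cite{XKJ} set a particularly precise goal. They reconstruct the perturbation $\rho$ by a third-order sliding mode observer and steer the discontinuous gain to
\begin{equation}\label{eq:target}
\beta(t)=\max\left(\beta_m,\ |\rho(t)|/\eta\right),\qquad \beta_m>0,\quad 0<\eta<1 .
\end{equation}
They recommend taking $\eta$ close to one, and they argue that minimal gains call for exact estimation of the perturbation. Their analysis assumes exact measurements. This raises the question of how close to $|\rho(t)|$ the gain can be kept, by any law, when the measurement is noisy.

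The corresponding estimation problem is well understood. Let $N$ bound the noise and let $L$ be the Lipschitz constant of $\rho$. The least worst-case error of a causal estimate of $\rho$ is $(24NL^2)^{1/3}$. This is a Landau--Kolmogorov constant for the half-line \cite{Matorin55,Schoenberg70}, and it is attained by a finite difference \cite{Stechkin67}. Seeber and Haimovich have determined the accuracy limits of causal and of exact differentiators, and have constructed optimal exact ones, first of order one \cite{SH23} and recently of every order \cite{SH26}.

These results do not settle the question about the gain. A gain need not be an estimate of $|\rho|$, and it may fall below $|\rho|$ for part of the time, as is known for constant gains and periodic perturbations \cite{Papageorgiou22}. Conversely, an accurate estimate need not be a usable gain, because a small persistent deficit is integrated by the loop. The usual remedy is to add the error bound to the estimate. This doubles the overestimation, and it requires both $N$ and $L$ to be known.

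This paper studies laws that keep the state bounded and guarantee
\begin{equation}\label{eq:goal}
\beta(t)\le|\rho(t)|+\eps+(c\,NL^2)^{1/3}
\end{equation}
after a uniform transient, for a prescribed $\eps>0$. The least constant $c$ that is achievable for every $\eps$ depends on what the designer knows:
\begin{center}
\begin{tabular}{lll}
\hline
Known bounds & Least $c$ & Proved in\\
\hline
$N$ and $L$ & $24$ & Theorems \ref{thm:low} and \ref{thm:known}\\
$L$ only & $96$ & Theorems \ref{thm:low2} and \ref{thm:unknown}\\
$N$ only & between $48$ and $56$ & Theorems \ref{thm:low2} and \ref{thm:unknown}\\
neither & no finite value & Theorem \ref{thm:low2}\\
\hline
\end{tabular}
\end{center}
The third case is not closed. Its two bounds on the last term of \eqref{eq:goal} differ by less than $5.3\%$. The lower bounds hold for all causal laws and for any choice of the other STA gain $\alpha$. The upper bounds need no prior bound on $|\rho|$, and they can use the rule for $\alpha$ proposed in \cite{XKJ}. One consequence is that the gain can be kept asymptotically at or below the level \eqref{eq:target} if and only if $(1-\eta)\beta_m\ge(24NL^2)^{1/3}$.

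The extremal spline and the difference formula used below are classical. The factor $96/24$ comes from the same doubling of $L$ that penalizes exact differentiators in \cite{SH23,SH26}, but here it is derived from boundedness of the loop, with no assumption of exactness. The upper bounds rest on gains that dominate the perturbation on average rather than at every instant.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} proves the lower bounds and constructs the laws. Section~\ref{sec:exam} applies the results to the example of \cite{XKJ} and shows that the law of \cite{XKJ} can diverge under noise. Section~\ref{sec:con} concludes.

\section{Problem statement}
\label{sec:problem}

Write $\spow{x}{a}:=|x|^a\sgn(x)$ for $a>0$, and let $\sgn(0):=[-1,1]$. Consider the plant $\dot z_1=u+\varphi(t)$ with the measurement $y=z_1+\nu(t)$ and the controller
\[
u=-\alpha(t)\spow{y}{1/2}+\sigma,\qquad \dot\sigma\in-\beta(t)\sgn(y),\qquad\sigma(0)=0 .
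\]
With $z_2:=\sigma+\varphi$ and $\rho:=\dot\varphi$, the closed loop is
\begin{subequations}\label{eq:STA}
\begin{align}
\dot z_1&=-\alpha(t)\spow{z_1+\nu(t)}{1/2}+z_2,\\
\dot z_2&\in-\beta(t)\sgn(z_1+\nu(t))+\rho(t).
\end{align}
\end{subequations}
Solutions are locally absolutely continuous functions that satisfy \eqref{eq:STA} almost everywhere. For $\nu=0$, this is the system of \cite{XKJ}.

A \emph{scenario} is a triple $(z(0),\rho,\nu)$. For $N,L\ge0$, the class $\cS(N,L)$ consists of the scenarios in which $\rho$ is bounded, $\nu$ is Borel measurable, and
\[
|\rho(t)-\rho(s)|\le L|t-s|,\qquad|\nu(t)|\le N\qquad\forall s,t\ge0 .
\]
The \emph{size} of a scenario is $\max(|z_1(0)|,|z_2(0)|,\sup|\rho|)$. As in \cite{XKJ}, $\rho$ may have a nonzero mean. The lower bounds make use of this.

The information available to the controller is contained in the signal
\begin{equation}\label{eq:w}
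w(t):=y(t)-\int_0^tu=f(t)+\nu(t),
\end{equation}
where $\ddot f=\rho$, $f(0)=z_1(0)$ and $\dot f(0)=z_2(0)$. This signal depends on the scenario only. An \emph{adaptation law} assigns to each $w$ from the classes under consideration two nonnegative, measurable, locally bounded gains $\alpha,\beta$, whose values at time $t$ depend only on $w|_{[0,t]}$. Since $y=w+\int u$, every deterministic rule that uses past values of $y$ and $u$, and gives a well-posed loop, is of this form. Its memory and complexity are not restricted. The right-hand side of \eqref{eq:STA} grows sublinearly in $z$, so solutions exist for all $t\ge0$.

A law is \emph{stabilizing} on $\cS(N,L)$ if all solutions of \eqref{eq:STA} are bounded for every scenario of this class. It \emph{has excess} $m\ge0$ on $\cS(N,L)$ if it is stabilizing and, for every $R$, there is a time $T$ such that
\[
\beta(t)\le|\rho(t)|+m\qquad\forall t\ge T
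\]
in all scenarios of $\cS(N,L)$ of size at most $R$. The time $T$ may depend on $R$, $N$ and $L$. The problem is to find the least excess. When a bound is unknown, a single law must serve all values of that bound.

\section{Adaptive-gain limits and design}
\label{sec:main}

This section first describes what can and cannot be inferred about $\rho$ from $w$. The lower bounds follow. A stability condition on $\alpha$ and $\beta$ is then proved and used to construct the update laws.

\subsection{Perturbation estimation under noise}

For $h>0$ and $t\ge3h$, define the classical second difference (cf.\ \cite{Stechkin67})
\[
D_hw(t):=\frac{2w(t)-3w(t-h)+w(t-3h)}{3h^2},
\]
and put $D_0f:=\rho$.

\begin{lem}\label{lem:diff}
For a scenario of $\cS(N,L)$ of size at most $R$, and for $h>0$ and $h'\ge0$,
\begin{equation}\label{eq:point}
|D_hf-D_{h'}f|\le\tfrac43L|h-h'|,\qquad|D_h\nu|\le 2N/h^2
\end{equation}
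wherever the terms are defined. Moreover, for $3h\le s\le t$,
\begin{equation}\label{eq:mean}
\Big|\int_s^tD_h\nu\Big|\le\frac{8N}{3h},\qquad
\Big|\int_s^t(\rho-D_hw)\Big|\le\frac83\Big(Rh+\frac Nh\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $K(\xi)=2\xi/3$ on $[0,1]$ and $K(\xi)=(3-\xi)/3$ on $[1,3]$. This is a probability density with mean $4/3$. Two integrations by parts give
\[
D_hf(t)=\int_0^3K(\xi)\rho(t-h\xi)\,d\xi,
\]
which implies the first bound in \eqref{eq:point}. The second is immediate.

For a bounded function $g$, one has $|\int_s^t(g(\tau)-g(\tau-a))\,d\tau|\le2a\sup|g|$. Applying this to
\[
3h^2D_h\nu(\tau)=2[\nu(\tau)-\nu(\tau-h)]-[\nu(\tau-h)-\nu(\tau-3h)]
\]
gives the first bound in \eqref{eq:mean}. Applying it to $g=\rho$ and $a=h\xi$, and integrating against $K$, gives $|\int_s^t(\rho-D_hf)|\le8Rh/3$. The last bound follows.
\end{proof}

The bounds \eqref{eq:mean} do not grow with $t-s$, so the estimate $D_hw$ has no persistent bias. The next lemma gives a change of the perturbation that the noise can hide up to the present instant. It is a truncation of the classical half-line extremal function \cite{Matorin55,Schoenberg70}.

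\begin{lem}\label{lem:bump}
For every $\delta\in(0,1)$ there is $S=S(\delta)\ge1$ with the following property. Let $N,L>0$, $\ell:=(24N/L)^{1/3}$ and $\mu:=L\ell=(24NL^2)^{1/3}$. Then there is $e\in C^2((-\infty,0])$ such that $\ddot e$ is $L$-Lipschitz and
\[
|e|\le N,\qquad e=0\ \text{ on }(-\infty,-S\ell],\qquad\ddot e(0)=(1-\delta)\mu .
\]
\end{lem}

\begin{proof}
Let $E_0(x)=(4x^3-3x)/24$ on $[-1/2,1]$, and extend it by $E_0(x)=-E_0(x+1)$ for $x<-1/2$. The cubic is odd and its derivative vanishes at $\pm1/2$, so $E_0$ is of class $C^2$. Its first two derivatives are bounded, $|E_0|\le1/24$, $|E_0'''|=1$ almost everywhere, and $E_0''(1)=1$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ near $0$. Put $E(x)=(1-\delta)\chi(x/S)E_0(1+x)$. By the product rule, $|E'''|\le(1-\delta)(1+O(1/S))\le1$ for large $S$. Then $e(t)=L\ell^3E(t/\ell)$ has the stated properties.
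\end{proof}

\subsection{Lower bounds on $\beta$}

The only property of \eqref{eq:STA} used in this subsection is
\begin{equation}\label{eq:drift}
\dot z_2\ge\rho-\beta .
\end{equation}
The first theorem does not need a uniform transient.

\begin{thm}\label{thm:low}
Let $N,L>0$, and let a law be stabilizing on $\cS(N,L)$. For every $r_0\ge0$ and every $m<(24NL^2)^{1/3}$, there are a scenario in $\cS(N,L)$ with $z(0)=0$ and times $t_j\to\infty$ such that
\[
\rho(t_j)=r_0,\qquad\beta(t_j)\ge r_0+m .
\]
\end{thm}

\begin{proof}
Take $e$, $S$ and $\ell$ from Lemma~\ref{lem:bump}, with $\delta$ so small that $\ddot e(0)>m$. Put $r:=r_0+\ddot e(0)$. We construct scenarios $j=0,1,\dots$ in $\cS(N,L)$ such that scenario $j$ has $\rho=r$ and $\nu=0$ on a half-line $[s_j,\infty)$. Scenario $0$ has $z(0)=0$ and $s_0=0$.

In scenario $j$ there is a time $t_j>s_j+S\ell$ with $\beta(t_j)\ge r_0+m$. Otherwise \eqref{eq:drift} would give $\dot z_2\ge\ddot e(0)-m>0$ from some time on, and $z_2$ would be unbounded. Define scenario $j+1$ on $[0,t_j]$ by the replacement
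\begin{equation}\label{eq:swap}
f\ \to\ f-e(\cdot-t_j),\qquad\nu\ \to\ \nu+e(\cdot-t_j).
\end{equation}
The new perturbation has $\rho(t_j)=r_0$. After $t_j$, set $\nu=0$, let $\rho$ rise linearly to reach $r$ at $s_{j+1}:=t_j+\ell$, and keep it there. This scenario belongs to $\cS(N,L)$. The signal $w$ is unchanged on $[0,t_j]$, so $\beta(t_j)$ is unchanged.

Later steps do not alter the interval $[0,s_{j+1}]$. The scenarios therefore have a limit, and it satisfies $|\rho|\le r+\sup|\ddot e|$. This limit has the required properties.
\end{proof}

A law that serves two classes must obey the smaller of two caps whenever the data fit both. The next lemma shows that the lost gain cannot be made up at other times.

\begin{lem}\label{lem:two}
Let $0\le N'\le N$ and $0\le L'\le L$, with $N,L>0$. If a law has excess $m'$ on $\cS(N',L')$ and excess $m$ on $\cS(N,L)$, then for every $\delta\in(0,1/2)$,
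\begin{equation}\label{eq:two}
m\ge(1-2\delta)\big(24(N+N')(L+L')^2\big)^{1/3}-\frac{S(\delta)+1}{\delta}\,m' .
\end{equation}
\end{lem}

\begin{proof}
Take $e$, $\ell$ and $\mu$ from Lemma~\ref{lem:bump} for the pair $(N+N',L+L')$. Put $r:=\sup|\ddot e|$, $P:=(S+1)\ell$ and $t_j:=jP+S\ell$ for $j\ge0$. Define a base scenario with $z(0)=0$ and $P$-periodic $\rho$ and $\nu$ as follows. On $[jP,t_j]$, let
\[
\rho(t)=r+\frac{L'}{L+L'}\,\ddot e(t-t_j),\qquad\nu(t)=-\frac{N'}{N+N'}\,e(t-t_j).
\]
On $(t_j,t_j+\ell]$, let $\nu=0$ and let $\rho$ return linearly to $r$. The slope needed is at most $L'$ in modulus. The base scenario thus belongs to $\cS(N',L')$. Since $\rho\ge0$, it has $\beta\le\rho+m'$ for all large $t$.

For each $j$, form an alternative scenario by applying \eqref{eq:swap} on $[0,t_j]$ and continuing with a constant perturbation and zero noise. It equals the base scenario before $jP$. On $[jP,t_j]$, its perturbation and noise are
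\[
r-\frac{L}{L+L'}\,\ddot e(t-t_j)\ge0,\qquad\frac{N}{N+N'}\,e(t-t_j).
\]
All the alternatives belong to $\cS(N,L)$ and have size at most $2r$, so they share one transient time $T$. The $j$th alternative produces the same $w$ as the base scenario on $[0,t_j]$. Also, $\ddot e\ge(1-2\delta)\mu$ on $[-\delta\ell,0]$. For all large $j$, the base scenario therefore satisfies
\[
\beta(t)\le\rho(t)-(1-2\delta)\mu+m\qquad\forall t\in[t_j-\delta\ell,t_j].
\]
By \eqref{eq:drift}, $z_2$ increases by at least $\delta\ell((1-2\delta)\mu-m)-Pm'$ over every late period. This number cannot be positive, which is \eqref{eq:two}.
\end{proof}

\begin{thm}\label{thm:low2}
Let $\eps,c\ge0$. Suppose that a single law has excess $\eps+(cNL^2)^{1/3}$ on $\cS(N,L)$ for every pair $(N,L)$ in a family.
\begin{enumerate}
\item If the family contains all $N\ge0$ for one $L>0$, then $c\ge96$.
\item If the family contains all $L\ge0$ for one $N>0$, then $c\ge48$.
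\item The family cannot contain all pairs $N,L\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
For statement 1, apply \eqref{eq:two} with $(N',L')=(0,L)$ and $m'=\eps$. Divide by $(NL^2)^{1/3}$, let $N\to\infty$, and then let $\delta\to0$. For statement 2, use $(N',L')=(N,0)$ and let $L\to\infty$ instead.

For statement 3, take $r>\pi\eps$ and $w(t)=rt^2/2+r\sin t$. This signal is produced by the scenario of $\cS(r,0)$ with $\rho=r$ and $\nu=r\sin t$. It is also produced by the scenario of $\cS(0,r)$ with $f=w$, in which $\rho=r(1-\sin t)$. The excess is $\eps$ on both classes, so $\beta(t)\le r+\eps-r\max(0,\sin t)$ for large $t$. In the first scenario, $z_2$ then increases by at least $2r-2\pi\eps>0$ over every late period, a contradiction.
\end{proof}

\subsection{Selection of $\alpha$ and $\beta$}

All the laws below use $\alpha=A(\beta)$, where $A$ is any continuous function such that
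\begin{equation}\label{eq:A}
A(\beta)\ge a_0+a_1\beta,\qquad a_0,a_1>0,\qquad a_0a_1>2 .
\end{equation}
The rule of \cite[Eqs.\ (18), (20)]{XKJ} is of this type. Its parameters are $p>0$ and a number $q>1$, called $h$ there. It simplifies to
\[
A(\beta)^2=\frac qp+4\beta+4qp\beta^2=\frac{q+1}{2p}(1+2p\beta)^2+\frac{q-1}{2p}(1-2p\beta)^2,
\]
so \eqref{eq:A} holds with $a_0a_1=q+1$.

The usual requirement $\beta>|\rho|$ is replaced by the averaged condition
\begin{equation}\label{eq:avg}
\Big|\int_s^t\rho\Big|\le\int_s^t(\beta-\gamma)+\Delta\qquad\forall\,t\ge s\ge T,
\end{equation}
with constants $\gamma,\Delta,T\ge0$. The proof of the next lemma uses a piecewise-defined Lyapunov function, in the spirit of the one given in \cite{SeeberHorn17} for constant gains without noise.

\begin{lem}\label{lem:loop}
Let $|\nu|\le N$, $0\le\beta\le\bar\beta$ and $\alpha=A(\beta)\le\bar\alpha$. Assume \eqref{eq:A} and \eqref{eq:avg}, and put
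\[
\lambda:=\max\Big(0,\frac4{a_0a_1}-1\Big)<1,\quad
b:=\big(\sqrt2\,\bar\alpha+4\bar\beta^{1/2}\big)\sqrt N,\quad
M:=\frac{\Delta+b}{1-\lambda}.
\]
Then every solution of \eqref{eq:STA} is bounded. If $\gamma>0$, then
\begin{equation}\label{eq:ult}
\limsup_{t\to\infty}|z_2|\le M,\qquad\limsup_{t\to\infty}|z_1|\le N+a_1^2M^2/4 .
\end{equation}
If $\gamma>0$ and $N=\Delta=0$, then $z=0$ after a finite time.
\end{lem}

\begin{proof}
Write $x_+:=\max(x,0)$ and define
\[
\psi(x):=\frac4{a_1}\sqrt{(-x-N)_+}+\sqrt{\bar\beta/N}\,\min\big(2N,(N-x)_+\big).
\]
The second term is omitted if $N=0$, and it never exceeds $2(\bar\beta N)^{1/2}$. Let $W_\pm:=\pm z_2+\psi(\pm z_1)$ and $V:=\max(W_+,W_-)$. Since $\psi\ge0$ and $2V\ge W_++W_-$,
\begin{equation}\label{eq:proper}
|z_2|\le V,\qquad|z_1|\le N+a_1^2V^2/4 .
\end{equation}
We claim that if $W_+>\lambda V+b$ on an interval $(s,t]$ with $s\ge T$, then
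\begin{equation}\label{eq:claim}
W_+(t)-W_+(s)\le\int_s^t(\rho-\beta)\le\Delta-\gamma(t-s).
\end{equation}

First, consider $z_1>N$. Then $y>0$ and $W_+=z_2$, so $\dot W_+=\rho-\beta$.

Next, consider $z_1<-N$, and put $x:=\sqrt{-z_1-N}$. If $z_2<-a_0x$, then
\[
W_+\le-|z_2|+\frac{4|z_2|}{a_0a_1}+2(\bar\beta N)^{1/2}\le\lambda V+b,
\]
which is excluded. Hence $z_2\ge-a_0x$. As $y\le-x^2$, one has $\dot z_1\ge(\alpha-a_0)x\ge a_1\beta x$, so $\dot x\le-a_1\beta/2$. Therefore $\dot W_+\le(\rho+\beta)-2\beta=\rho-\beta$.

Finally, consider $|z_1|\le N$. Then $z_2>b-2(\bar\beta N)^{1/2}$, and so
\[
\dot z_1\ge z_2-\bar\alpha\sqrt{|z_1|+N}>2(\bar\beta N)^{1/2}.
\]
For $|z_1|<N$, this gives $\dot W_+\le\rho+\beta-2\bar\beta\le\rho-\beta$. The middle expression is continuous in time and bounds $\dot z_1$ from below almost everywhere. Thus $z_1$ is strictly increasing near every instant of $(s,t]$ at which $|z_1|=N$, also when $N=0$. Each compact subinterval therefore contains only finitely many such instants. The function $W_+$ is continuous, and it is locally absolutely continuous away from these instants. Integration proves \eqref{eq:claim}. The symmetry $(z,\rho,\nu)\to-(z,\rho,\nu)$ gives the same final bound for $W_-$.

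Fix $t\ge T$, and let $W$ be one of $W_\pm$ with $W(t)=V(t)$. Apply the claim from the last instant of $[T,t]$ at which $W\le\lambda V+b$, or from $T$ if there is none. This yields
\[
V(t)\le\Delta+\max\Big\{V(T)-\gamma(t-T),\ \max_{T\le s\le t}\big[\lambda V(s)+b-\gamma(t-s)\big]\Big\}.
\]
Taking the maximum over a finite interval shows that $V\le\max(V(T)+\Delta,M)$ on $[T,\infty)$. By \eqref{eq:proper}, $z$ is bounded.

If $\gamma>0$, the first entry in braces tends to $-\infty$. Since $V$ is bounded, the inner maximum is attained within a bounded distance of $t$. Hence $\limsup V\le\Delta+b+\lambda\limsup V$, which gives \eqref{eq:ult}.

If also $N=\Delta=0$, consider an instant at which $V>0$. Each $W_\pm$ that attains the maximum satisfies the hypothesis of the claim nearby. So $V+\gamma t$ is nonincreasing while $V>0$, and $V=0$ for $t\ge T+V(T)/\gamma$.
\end{proof}

\subsection{Update laws for $\alpha$ and $\beta$}

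When both bounds are known, a single difference is optimal.

\begin{thm}\label{thm:known}
Let $N,L>0$, $\eps\ge0$ and $h=(3N/L)^{1/3}$. Let $\alpha=A(\beta)$ satisfy \eqref{eq:A}, let $\beta=\eps$ for $t<3h$, and let
\begin{equation}\label{eq:law1}
\beta(t)=\eps+|D_hw(t)|,\qquad t\ge3h .
\end{equation}
This law has excess $\eps+(24NL^2)^{1/3}$ on $\cS(N,L)$, with $T=3h$. If $\eps>0$, then \eqref{eq:ult} holds with $\Delta=\frac83(Rh+N/h)$ for scenarios of size at most $R$.
\end{thm}

\begin{proof}
By \eqref{eq:point}, $|D_hw-\rho|\le\frac43Lh+2N/h^2=(24NL^2)^{1/3}$. This gives the bound on $\beta$. By \eqref{eq:mean}, condition \eqref{eq:avg} holds with $\gamma=\eps$ and the stated $\Delta$. Lemma~\ref{lem:loop} completes the proof.
\end{proof}

Theorem~\ref{thm:low} and the case $\eps=0$ of Theorem~\ref{thm:known} characterize all attainable gain levels.

\begin{cor}\label{cor}
Let $N,L>0$ and $\Gamma:[0,\infty)\to[0,\infty)$. There is a law that is stabilizing on $\cS(N,L)$ and satisfies $\limsup_{t\to\infty}(\beta-\Gamma(|\rho|))\le0$ in every scenario of this class if and only if
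\[
\Gamma(r)\ge r+(24NL^2)^{1/3}\qquad\forall r\ge0 .
\]
For the level \eqref{eq:target}, this condition is $(1-\eta)\beta_m\ge(24NL^2)^{1/3}$.
\end{cor}

The last statement holds because $\max(\beta_m,r/\eta)-r$ has its minimum $(1-\eta)\beta_m$ at $r=\eta\beta_m$.

\begin{rem}\label{rem:dom}
Suppose that pointwise domination $\beta\ge|\rho|$ is also required after the uniform transient. Let $r$ and $t$ be large. On $[0,t]$, the signal $w(s)=rs^2/2$ is produced by both $f=w+e(\cdot-t)$ and $f=w-e(\cdot-t)$, with $e$ from Lemma~\ref{lem:bump}. Thus $r+(1-\delta)\mu\le\beta(t)\le r-(1-\delta)\mu+m$, and the excess $m$ is at least $2\mu=(192NL^2)^{1/3}$. The law \eqref{eq:law1} with $\eps=\mu$ attains this value. Domination therefore costs exactly a factor of two.
\end{rem}

Now let one of the bounds be unknown, and fix $\eps>0$. The law runs through a list of hypotheses $(N_j,L_j)$, $j=0,1,\dots$, and discards each one when the data contradict it, as in switching adaptive control \cite{FuBarmish86}. If $L>0$ is known, take
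\begin{equation}\label{eq:listI}
L_j=L,\qquad N_j=\frac{2^j\eps^3}{384L^2},\qquad h_j=\Big(\frac{9N_j}{4L}\Big)^{1/3}.
\end{equation}
If $N>0$ is known, take
\begin{equation}\label{eq:listII}
N_j=N,\qquad L_j=\Big(\frac{18}{17}\Big)^j\Big(\frac{\eps^3}{448N}\Big)^{1/2},\qquad h_j=\frac32\Big(\frac N{L_j}\Big)^{1/3}.
\end{equation}
For $t\ge3h_j$, define
\begin{equation}\label{eq:B}
B_j(t):=\inf_{h\in\mathbb Q,\ 0<h\le t/3}\Big\{|D_hw(t)|+\frac{2N_j}{h^2}+\frac43L_j|h-h_j|\Big\}.
\end{equation}
The restriction to rational $h$ makes $B_j$ measurable. Comparing estimates over a range of window lengths is familiar from adaptive estimation \cite{Lepski90,SH23}. Here the penalty is chosen so that $B_j$ dominates a fixed moving average of $\rho$ if hypothesis $j$ is true, and stays small if it is false.

Stage $0$ starts at $\tau_0:=3h_0$. Given $\tau_j$, let $\theta_j$ be the first time $t\ge\tau_j$ at which
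\begin{equation}\label{eq:test}
\max_{\tau_j\le s\le t}\Big(\Big|\int_s^tD_{h_j}w\Big|-\int_s^tB_j\Big)\ge\frac{3N_j}{h_j},
\end{equation}
with $\theta_j=\infty$ if there is no such time. Put $\tau_{j+1}:=\max(\theta_j,3h_{j+1})$. The update law is
\begin{equation}\label{eq:law2}
\beta(t)=\frac\eps2+B_j(t)\quad\text{for }t\in[\tau_j,\tau_{j+1}),\qquad\alpha=A(\beta),
\end{equation}
with $\beta=\eps/2$ before $\tau_0$. The left side of \eqref{eq:test} is continuous in $t$ and depends only on past data, so the law is causal.

\begin{thm}\label{thm:unknown}
Let $\eps>0$ and assume \eqref{eq:A}. The law \eqref{eq:law2} has the following properties.
\begin{enumerate}
\item With \eqref{eq:listI}, it has excess $\eps+(96NL^2)^{1/3}$ on $\cS(N,L)$ for every $N\ge0$.
\item With \eqref{eq:listII}, it has excess $\eps+(56NL^2)^{1/3}$ on $\cS(N,L)$ for every $L\ge0$.
\item With \eqref{eq:listI} and $N\le N_0$, the bounds \eqref{eq:ult} hold with $\Delta=0$. If $N=0$, then $z=0$ after a finite time.
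\end{enumerate}
\end{thm}

\begin{proof}
Fix a scenario of $\cS(N,L)$ of size at most $R$. Let $J$ be the first index with $N\le N_J$ and $L\le L_J$.

First, we show that no stage after $J$ is reached. By \eqref{eq:point}, for $j=J$ every expression in braces in \eqref{eq:B} is at least $|D_{h_J}f(t)|$. Hence
\begin{equation}\label{eq:dom}
B_J\ge|D_{h_J}f| .
\end{equation}
By \eqref{eq:mean}, the left side of \eqref{eq:test} is then at most $8N_J/(3h_J)<3N_J/h_J$. Stage $J$, if it is reached, never ends.

Next, we prove boundedness. By \eqref{eq:point} and continuity in $h$, for every real $h\in(0,t/3]$,
\begin{equation}\label{eq:Phi}
\begin{split}
B_j(t)&\le|\rho(t)|+\Phi_j(h),\\
\Phi_j(h)&:=\tfrac43Lh+\frac{2(N+N_j)}{h^2}+\tfrac43L_j|h-h_j| .
\end{split}
\end{equation}
Taking $h=h_j$ shows that $\beta$ and $\alpha$ are bounded. Let $T_0:=3\max_{j\le J}h_j$. A time $t\ge T_0$ in stage $j$ satisfies $t<\theta_j$. Any interval in $[T_0,\infty)$ thus splits into at most $J+1$ pieces, each contained in some $[\tau_j,\theta_j]$. On such a piece, $|\int D_{h_j}w|\le\int B_j+3N_j/h_j$. Together with \eqref{eq:mean}, this gives \eqref{eq:avg} with
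\[
\gamma=\frac\eps2,\qquad\Delta=\sum_{j=0}^J\Big[\frac{3N_j}{h_j}+\frac83\Big(Rh_j+\frac N{h_j}\Big)\Big].
\]
By Lemma~\ref{lem:loop}, the law is stabilizing.

To bound the excess, it suffices to find for each $j\le J$ a value $h$, depending only on $N$, $L$, $\eps$ and $j$, such that $\Phi_j(h)\le\eps/2+(cNL^2)^{1/3}$. These finitely many values are all allowed in \eqref{eq:Phi} after a time that does not depend on the scenario.

Consider \eqref{eq:listI}, and suppose that $x:=N/N_j\ge1/2$. This holds for $1\le j\le J$ by the choice of $J$. Take $h=(3(N+N_j)/(2L))^{1/3}\ge h_j$. Then
\[
\Phi_j(h)=4Lh-\tfrac43Lh_j=(96N_jL^2)^{1/3}\Big[(x+1)^{1/3}-\tfrac13\big(\tfrac32\big)^{1/3}\Big].
\]
The function $(x+1)^{1/3}-x^{1/3}$ is decreasing. Its value at $x=1/2$ is $(3/2)^{1/3}(1-3^{-1/3})$, and $3^{-1/3}>2/3$. The bracket is therefore at most $x^{1/3}$, and $\Phi_j(h)\le(96NL^2)^{1/3}$. The remaining case is $j=0$ with $N<N_0/2$. Since $\Phi_0$ increases with $N$, the bound for $N=N_0/2$ applies, and it equals $(48N_0L^2)^{1/3}=\eps/2$. This proves statement 1.

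Now consider \eqref{eq:listII}, and suppose that $x:=L/L_j\ge17/18$. Again this holds for $1\le j\le J$. If $x\le25/9$, take $h=h_j$. Then
\[
\Phi_j(h)=(NL_j^2)^{1/3}\big(2x+\tfrac{16}9\big)\le(NL_j^2)^{1/3}(56x^2)^{1/3}.
\]
By concavity of $x^{2/3}$, the last inequality needs to be checked only at the two end points. There it reads $(11/3)^3\le56(17/18)^2$ and $(22/3)^3\le56(25/9)^2$, and both are true. If $x\ge25/9$, take $h=(6N/(L-L_j))^{1/3}\le h_j$. H\"older's inequality gives
\[
\Phi_j(h)=(NL_j^2)^{1/3}\big[48^{1/3}(x-1)^{2/3}+8^{1/3}\big]\le(NL_j^2)^{1/3}(56x^2)^{1/3}.
\]
In both cases, $\Phi_j(h)\le(56NL^2)^{1/3}$. The remaining case is $j=0$ with $L<17L_0/18$. Since $\Phi_0$ increases with $L$, the bound for $L=L_0$ applies, and it equals $\eps/2$. This proves statement 2.

For statement 3, one has $J=0$ and $\frac43Lh_0=\eps/72^{1/3}<\eps/4$. By \eqref{eq:dom} and \eqref{eq:point}, $\beta\ge|\rho|+\eps/4$ for $t\ge\tau_0$. Lemma~\ref{lem:loop} applies with $\gamma=\eps/4$ and $\Delta=0$.
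\end{proof}

The law with \eqref{eq:listI} uses the same prior knowledge as \cite{XKJ}. Take $\eps=(1-\eta)\beta_m$. Without noise, it reaches the second order sliding mode in finite time, and after the transient its gain never exceeds \eqref{eq:target}. Under small noise it has the usual accuracy $z_1=O(N)$, $z_2=O(N^{1/2})$. Under noise of any amplitude it keeps the state bounded, with the best constant allowed by Theorem~\ref{thm:low2}.

\section{Example}
\label{sec:exam}

Consider the law of \cite{XKJ}, with the measurement $y$ in place of $z_1$. Its observer has states $\hat z_1,\hat z_2,\hat z_3$ and receives the same control terms as the plant. The errors $x_i:=z_i-\hat z_i$, $i=1,2$, and the gain satisfy
\begin{subequations}\label{eq:XKJ}
\begin{align}
\dot x_1&=x_2-k_1\spow{x_1+\nu}{2/3},\\
\dot x_2&=\rho-\hat z_3-k_2\spow{x_1+\nu}{1/3},\label{eq:x2}\\
\dot{\hat z}_3&\in k_3\sgn(x_1+\nu),\\
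\dot\beta&\in-\Lambda\sgn(\eta\beta-|\hat z_3|)-(\Lambda/\eta)\,\mathrm H(\beta-\beta_m).\label{eq:betadot}
\end{align}
\end{subequations}
Here $\mathrm H=(\sgn-1)/2$, $\alpha=A(\beta)$, and $\Lambda>0$ is the tuning parameter called $L$ in \cite{XKJ}. The next theorem holds for arbitrary positive $k_1,k_2,k_3$.

\begin{thm}\label{thm:div}
Suppose that
\begin{equation}\label{eq:divcond}
k_2(N/4)^{1/3}>(1-\eta)\beta_m .
\end{equation}
For every $L>0$, there is a smooth, $L$-Lipschitz, eventually constant perturbation $\rho$ with the following property. Let $\nu$ be a symmetric square wave with values $\pm N$ and a sufficiently small period. Then every solution of \eqref{eq:STA} and \eqref{eq:XKJ} that starts from the ideal state $z=0$, $x=0$, $\hat z_3=\rho(0)$, $\beta=\beta_m$ satisfies $\beta\equiv\beta_m$ and $z_1,z_2\to+\infty$.
\end{thm}

\begin{proof}
For $|\xi|<N$ and $i=1,2$, define
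\[
F_i(\xi):=\tfrac12\big[(N+\xi)^{i/3}-(N-\xi)^{i/3}\big].
\]
These functions are smooth, $F_i(0)=0$, $F_i'>0$, and $F_1(\xi)\to(N/4)^{1/3}$ as $\xi\to N$. By \eqref{eq:divcond}, one can choose $\xi^*\in(0,N)$ and $r_0\in(0,\eta\beta_m)$ with $r^*:=r_0+k_2F_1(\xi^*)>\beta_m$. Let $\xi(t)$ be smooth and nondecreasing, equal to $0$ near $t=0$ and to $\xi^*$ for $t\ge T_1$. Put
\[
\rho:=r_0+\ddot\xi+k_1F_2'(\xi)\dot\xi+k_2F_1(\xi).
\]
Then $\rho(0)=r_0$, and $\rho=r^*$ for $t\ge T_1$. Stretching $\xi$ in time makes $\rho$ $L$-Lipschitz.

Let $P$ be the period of $\nu$. While $|x_1|<N$, one has $\sgn(x_1+\nu)=\sgn(\nu)$, and hence $|\hat z_3-r_0|\le k_3P/2$. In this strip the equations for $x$ are smooth in $x$. At multiples $t$ of $P$, uniformly on compact subsets of the strip,
\begin{equation}\label{eq:euler}
x(t+P)=x(t)+P\,G(t,x(t))+O(P^2),
\end{equation}
where $G(t,x):=(x_2-k_1F_2(x_1),\ \rho(t)-r_0-k_2F_1(x_1))$. By the choice of $\rho$, the function $\bar x:=(\xi,\dot\xi+k_1F_2(\xi))$ solves $\dot{\bar x}=G(t,\bar x)$ with $\bar x(0)=0$. The discrete Gronwall inequality applied to \eqref{eq:euler} gives $x-\bar x=O(P)$ on $[0,T_1+1]$.

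For $t\ge T_1$, the field $G$ is autonomous and $\bar x$ is an equilibrium $x^*$. The Jacobian there has trace $-k_1F_2'(\xi^*)<0$ and determinant $k_2F_1'(\xi^*)>0$. So there are a positive definite quadratic form $Q$ in $x-x^*$ and numbers $d,\kappa>0$ such that the ellipse $Q\le d$ lies in the strip and $\nabla Q\cdot G\le-\kappa Q$ on it. By \eqref{eq:euler}, one period takes a value $Q\le d$ to at most $(1-\kappa P)Q+O(P^2)\le d$, if $P$ is small. For small $P$, the state is in the ellipse at the first multiple of $P$ after $T_1$, and it moves by $O(P)$ within a period. Thus $|x_1|<N$ and $|\hat z_3|<\eta\beta_m$ for all $t$.

Now \eqref{eq:betadot} gives $\dot\beta<0$ for $\beta>\beta_m$ and $\dot\beta>0$ for $\beta<\beta_m$. Hence $\beta\equiv\beta_m$, and $\dot z_2\ge r^*-\beta_m>0$ for $t\ge T_1$. Finally, $\alpha$ is constant and $\dot z_1\ge z_2-\alpha\sqrt{(z_1+N)_+}$, so $z_1\to+\infty$ as well.
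\end{proof}

The electromechanical example of \cite{XKJ} uses $\beta_m=1$, $\eta=0.99$, $\Lambda=200$ and $k_2=1.5\sqrt3\,\Lambda^{2/3}$. Condition \eqref{eq:divcond} then holds for every $N\ge6\times10^{-12}$. The threshold is proportional to $\Lambda^{-2}$, so increasing the tuning parameter lowers it. These statements concern the continuous-time law, not its sampled implementation.

The perturbation in that example is $10\sin(2\pi t)+5\cos(5\pi t)$, for which one may take $L=45\pi$. By Corollary~\ref{cor}, a stabilizing law can respect the level \eqref{eq:target} on $\cS(N,45\pi)$ only if $N<2.1\times10^{-12}$. No other observer can remove this restriction.

For $N=10^{-6}$, the least excess is about $0.78$. It is attained by \eqref{eq:law1} with $h\approx2.8$\,ms, whereas pointwise domination needs $1.57$. Up to $\eps$, the least excess is $1.24$ in the sense of \eqref{eq:goal} if $N$ is unknown, and it lies between $0.98$ and $1.04$ if $L$ is unknown. At this noise level, the construction in Theorem~\ref{thm:div} can make $z_2$ grow at a rate above $0.54$ under the law of \cite{XKJ}.

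\begin{rem}
The divergence is caused by a persistent bias of $\hat z_3$, and Lemma~\ref{lem:loop} gives a simple repair. Put $\hat\rho:=\hat z_3+k_2\spow{y-\hat z_1}{1/3}$ and replace \eqref{eq:betadot} by $\beta=\max(\beta_m,|\hat\rho|/\eta)$. By \eqref{eq:x2}, $\rho-\hat\rho=\dot x_2$. Suppose that $x$ and $\hat z_3$ stay bounded, as they do under bounded noise for a properly tuned observer \cite{Levant03}. Then \eqref{eq:avg} holds with $\gamma=(1-\eta)\beta_m$ and $\Delta=2\sup|x_2|$, so $z$ is bounded. Without noise, the gain still equals \eqref{eq:target} once the observer has converged.
\end{rem}

\section{Conclusion}
\label{sec:con}

For bounded $L$-Lipschitz perturbations and noise of amplitude $N$, the least worst-case excess of a stabilizing adaptive STA gain over the perturbation magnitude is $(24NL^2)^{1/3}$. It is attained by a linear estimate that has no persistent bias, whereas a gain taken from an exact but biased observer can let the state diverge. In the sense of \eqref{eq:goal}, ignorance of $N$ raises the constant from $24$ to exactly $96$, and ignorance of both bounds leaves no finite constant.

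Two questions remain open. The first is the exact constant in $[48,56]$ when only $N$ is known. The second is whether the constant $96$ can be reached with finite memory, since the law \eqref{eq:law2} stores the whole past of $w$.

\end{document}
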